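# Parameter Estimation of Sigmoid Superpositions: Linear Parameterization and Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A superposition of sigmoids on a finite time interval is shown to satisfy a linear regression with countably many parameters. The speed-gradient law for this regression, followed by an explicit readout and correction, recovers the number of terms and all their parameters. It does so from every initial state and without prior bounds. A finite truncation also converges and tolerates small disturbances. In contrast, two or more sigmoids admit no adaptive observer form of finite dimension. These results answer two questions left open by Tyukin, van Leeuwen and Prokhorov.

## 1 Introduction

Sums of shifted and scaled copies of one function are the basic model of neural approximation. For the sigmoid $\sigma(s)=1/(1+e^{-s})$ they take the form

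$$g(t)=c_0+\sum_{i=1}^n c_i\,\sigma(a_it+b_i),\qquad t\in[0,T].\tag{1}$$

The slopes $a_i$ and shifts $b_i$ enter nonlinearly, which makes them hard to estimate from $g$.

Tyukin, van Leeuwen and Prokhorov [1] represented such sums by logistic differential equations and repeated the signal periodically. Their main result, Theorem 2 of [1], concerns an adaptive tracking system for which $n$ and the initial states of the logistic equations are known. It states that the output error eventually stays close to a prescribed dead zone. It does not give convergence of the parameters, and Section 5 of [1] asks two questions. Is there a tracking system whose estimates converge to the true values? Is there a linearly parameterized realization of (1) that satisfies Marino's conditions [2] for the adaptive observer form?

Later work has covered parts of the first problem. The observers of [3] handle general nonlinear parameterizations by an exploratory motion that is dense in a known box. The estimators of [4] need a separable and monotone structure. The recovery method of [5] needs many inputs and incoherent weight vectors. The signal determines the parameters [6], as do finitely many of its samples [7, 8], and a qualitative inverse stability theorem is proved in [9]. Grohs and Trödler [8] show that projected gradient and Gauss–Newton iterations converge from sufficiently close initial guesses. On the second problem, obstructions to changes of coordinates are known for other models [10], and immersion in a larger state-affine system is a known remedy [11].

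We answer the first question affirmatively. Our main result, Theorem 2, gives one adaptation scheme that identifies every superposition (1). It has no dead zone and no exceptional initial states, and it needs neither $n$, nor the initial states of the reference, nor any parameter bound. Theorem 3 and Corollary 2 give versions with finitely many states. We answer the second question negatively for every $n\ge2$, even if the dimension may be increased at will.

Several ingredients are borrowed. Clearing the denominator to obtain a linear fit is Levy's device [12]. The complex poles of sigmoid networks were used for identifiability by Fefferman [13] and by Vlačić and Bölcskei [14]. Rational continuation followed by Prony's method appears in [15]. The gradient and least-squares laws are standard [16]. The negative result uses expansions in iterated integrals [17] and an independence argument from [18].

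Section 2 states the problem. Section 3 determines which linear parameterizations exist, and Section 4 gives the adjustment algorithms. Sections 5–7 contain a discussion, examples and conclusions. All proofs are in the Appendix.

## 2 Problem Formulation

We rescale time so that $T=1$. Let $p$ be the parameter vector in (1) and $g_p$ the corresponding function. The terms $x_i=c_i\sigma(a_it+b_i)$ solve the logistic system

$$\dot x_i=\alpha_ix_i+\beta_ix_i^2,\qquad y=\sum_{i=1}^n x_i,\tag{2}$$

with $\alpha_i=a_i$ and $\beta_i=-a_i/c_i$.

Call $p$ *irreducible* if $a_i>0$ and $c_i\ne0$ for $i\ge1$, and the numbers $w_i=a_i+\mathrm ib_i$ are distinct. We allow $n=0$. Since $\sigma(-s)=1-\sigma(s)$, every superposition has an irreducible representation, and it is unique up to the order of the terms [6]. This representation is what we mean by the true parameters. Let $\operatorname{dist}(p,p')$ be the Euclidean distance minimized over orderings of the terms. It is infinite if the numbers of terms differ.

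**Assumption 1.** *The reference signal is $g=g_{p^*}$, where $p^*$ is irreducible and has an unknown number $n$ of terms.*

**Assumption 2.** *The measured signal $y$ is a bounded measurable function on $[0,1)$, repeated with period $1$.*

We call $[j,j+1)$ the $j$-th *epoch* and put $\tau=t-\lfloor t\rfloor$. The problem is to construct, from $y$, estimates $p_j$ that converge to $p^*$ when $y=g$.

For an integer $B$, let $\mathcal P_B$ be the compact set of vectors $p$ with $n\le B$, $|c_0|\le B$ and

$$B^{-1}\le a_i\le B,\quad |b_i|\le B,\quad e^{-B}\le|c_i|\le B,\quad |w_i-w_k|\ge e^{-B}\ \ (i\ne k).$$

These sets increase with the *level* $B$ and exhaust the irreducible vectors. Throughout, $B\ge B_0$, where $B_0$ is a sufficiently large absolute constant. The letter $C$ in estimates denotes absolute constants. We write $\|\cdot\|$ for the norm of $L^2[0,1]$ and $|\cdot|$ for Euclidean and $\ell^2$ norms.

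## 3 Linear Parameterization of Logistic Differential Equations

We first ask whether the output of (2) satisfies a finite linear regression. Fix $t_0\in[0,1)$. A *regression scheme* consists of a filter and a regressor,

$$\dot\zeta=F(t,y,\zeta),\quad\zeta(t_0)=\zeta_0,\qquad H[y](t)=H(t,y(t),\zeta(t))\in\mathbb R^M,$$

where $\zeta$ has finite dimension and $F,H$ are $C^\infty$. A vector $\vartheta$ is a *relation for $y$* if $\vartheta^TH[y]=0$ on a right neighborhood of $t_0$. It is *void at $y_0$* if $\vartheta^TH[u]$ vanishes to infinite order at $t_0$ for every smooth signal $u$ with $u(t_0)=y_0$. For analytic $F$ and $H$, a void relation is thus an identity obeyed by all analytic signals that start at $y_0$.

**Theorem 1.** *Let $n\ge2$. Let $U$ be a nonempty open set of triples $(\alpha,\beta,x(0))\in\mathbb R^{3n}$ for which all components of (2) are nonconstant sigmoids. For every regression scheme there is a point of $U$ such that every relation for its output $y$ is void at $y(t_0)$.*

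*If $t_0>0$, the same holds when $x(0)$ is fixed and $U$ is a nonempty open set of pairs $(\alpha,\beta)$ giving nonconstant sigmoids.*

**Corollary 1.** *For $U$ of either kind, no system*

$$\dot z=A(t,y)z+\Phi(t,y)\vartheta+\varphi_0(t,y),\qquad y=\mathbf C(t)z\tag{3}$$

*with smooth coefficients and finite-dimensional $z,\vartheta$ reproduces all the outputs generated by $U$. This holds however $\vartheta$ and $z(0)$ depend on the point of $U$.*

The adaptive observer form of [2] is a special case of (3), so the second question has a negative answer.

The obstruction disappears if countably many parameters are allowed. For a real vector $\theta=(\theta'_0,\theta'_1,\dots;\theta''_1,\theta''_2,\dots)\in\ell^2$, put

$$P_\theta(z)=\sum_{k\ge0}\theta'_k\frac{z^k}{\sqrt{k!}},\qquad Q_\theta(z)=1+\sum_{k\ge1}\theta''_k\frac{z^k}{\sqrt{k!}}.$$

These functions are entire, since the Cauchy–Schwarz inequality gives

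$$|P_\theta(z)|,\ |Q_\theta(z)|\le(1+|\theta|)e^{|z|^2/2}.\tag{4}$$

Define the regressor

$$\varphi(\tau,y)=\left(\Big(\frac{\tau^k}{\sqrt{k!}}\Big)_{k\ge0};\ \Big(-\frac{y\,\tau^k}{\sqrt{k!}}\Big)_{k\ge1}\right)\in\ell^2 .$$

Then $\theta^T\varphi(\tau,y)-y=P_\theta(\tau)-yQ_\theta(\tau)$.

**Lemma 1.** *For each $p\in\mathcal P_B$ there is $\theta(p)$ with $|\theta(p)|\le e^{B^4}$ and $g_p=P_{\theta(p)}/Q_{\theta(p)}$. In particular, $g_p(\tau)=\theta(p)^T\varphi(\tau,g_p(\tau))$.*

**Remark 1.** The regressor does not depend on $n$ or $B$. It is never persistently exciting, because multiplying the numerator and denominator by $e^{\lambda z}$ gives another solution. We therefore cannot expect an estimate $\hat\theta$ to converge to $\theta(p)$. Instead we need a way to read $p$ from any approximate solution.

## 4 Parameter Adjustment Algorithm

The algorithm has three parts: a readout of $p$ from $\hat\theta$, a tracking system that corrects the readout, and a linear adaptation law for $\hat\theta$.

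We begin with the readout. The $i$-th term of $g_p$ has simple poles

$$z_{i,l}=\frac{-b_i+\mathrm i\pi l}{a_i},\qquad l\text{ odd},$$

each with residue $c_i/a_i$. The first pole determines $w_i$, because $w(z_{i,1})=w_i$ for

$$w(z)=\frac{\pi(1-\mathrm i\operatorname{Re}z)}{\operatorname{Im}z}.$$

Poles of different terms may coincide or cancel. We deal with this by Möbius inversion. Let $\mu$ be the Möbius function and $\Omega=\{|\operatorname{Re}z|\le B^2,\ \operatorname{Im}z\ge\pi/B\}$. For $0\le k<2B$ put

$$u_k(z)=\operatorname{Re}w(z)\;w(z)^k\,\min\{1,\max\{0,4B-\operatorname{Im}z\}\},$$

$$f_k(z)=\max\{0,1-B\operatorname{dist}(z,\Omega)\}\sum_{l=1,3,5,\dots}\mu(l)\,u_k(\operatorname{Re}z+\mathrm il\operatorname{Im}z),$$

with $f_k=0$ wherever the first factor vanishes. The readout $\mathcal R_B(\theta)$ is computed as follows.

1. Find the set $Z$ of zeros of $Q_\theta$ in $|z|\le r:=3B^2$. Choose an axis-parallel square grid of mesh $h=e^{-B^7}$ whose lines stay at distance at least $h/B^6$ from $Z$. With $[z]$ the center of the square containing $z$, put
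$$\hat m_k=\sum_{z\in Z}f_k([z])\operatorname{Res}_z\frac{P_\theta}{Q_\theta}.$$
2. Let $\hat n$ be the largest $k\le B$ with $|\det(\hat m_{i+l})_{0\le i,l<k}|\ge e^{-B^3}/2$. The empty determinant equals $1$.
3. Apply Prony's method. Solve $\sum_{l<\hat n}\hat m_{i+l}q_l=-\hat m_{i+\hat n}$ for $0\le i<\hat n$. Let $\hat w_i=\hat a_i+\mathrm i\hat b_i$ be the roots of $w^{\hat n}+\sum_{l<\hat n}q_lw^l$. Solve $\sum_i\hat c_i\hat w_i^k=\hat m_k$ for $0\le k<\hat n$, and replace each $\hat c_i$ by its real part.
4. Put $\hat c_0=P_\theta(0)-\sum_i\hat c_i\sigma(\hat b_i)$.

If a step cannot be carried out, the readout returns the zero function with no terms. Put $\eta_B=e^{-B^6}$.

**Lemma 2.** *Let $p\in\mathcal P_B$, and suppose that*

$$|\theta|\le e^{B^5},\qquad\|P_\theta-g_pQ_\theta\|\le e^{-B^{14}}.\tag{5}$$

*Then $\operatorname{dist}(\mathcal R_B(\theta),p)\le\eta_B/4$. In particular, the readout has the correct number of terms.*

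The tracking system consists of logistic equations. During epoch $j$ it runs with the current estimate $p_j$:

$$\dot{\hat x}_i=\hat a_i\hat x_i(1-\hat x_i),\qquad\hat x_i(j)=\sigma(\hat b_i),\qquad\hat y=\hat c_0+\sum_i\hat c_i\hat x_i.$$

Thus $\hat y=g_{p_j}(\tau)$. The gradient $\psi$ of $\hat y$ with respect to the parameters has entries $1$, $\hat x_i$, $\hat c_i\hat x_i(1-\hat x_i)$ and $\tau\hat c_i\hat x_i(1-\hat x_i)$. Integration over the epoch gives the Gauss–Newton step

$$\mathcal N(p_j)=p_j-\Big(\int_j^{j+1}\psi\psi^Tdt\Big)^{-1}\int_j^{j+1}\psi\,(\hat y-y)\,dt.$$

Given levels $B_j$, write $\tilde p_j=\mathcal R_{B_j}(\hat\theta(j))$ and set

$$p_{j+1}=\begin{cases}\mathcal N(p_j)&\text{if it is defined and }\operatorname{dist}(\mathcal N(p_j),\tilde p_{j+1})\le\eta_{B_{j+1}},\\ \tilde p_{j+1}&\text{otherwise.}\end{cases}\tag{6}$$

Finally, $\hat\theta$ follows the speed-gradient law

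$$\dot{\hat\theta}=-\gamma\,e\,\varphi(\tau,y),\qquad e=\hat\theta^T\varphi(\tau,y)-y.\tag{7}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold with $y=g$, and let $B_j=\max\{B_0,\lfloor(\log j)^{1/15}\rfloor\}$. Take any $\gamma>0$, any $\hat\theta(0)\in\ell^2$ and any $p_0$. Then all variables of (6), (7) are bounded and $e(t)\to0$. There is $j_0$ such that, for all $j\ge j_0$, the estimate $p_j$ has exactly $n$ terms and*

$$\operatorname{dist}(p_j,p^*)\le2^{-2^{\,j-j_0}}.\tag{8}$$

*The tracking error $\hat y-y$ tends to zero at the same rate.*

**Remark 2.** The same algorithm serves every reference signal. Only the length $j_0$ of the transient depends on the signal, the gain and the initial state.

Law (7) has infinitely many states. To obtain a finite system, fix $B$ and put $N=B^{15}$ and $\varepsilon=e^{-N}$. Keep only the coordinates of $\hat\theta$ and $\varphi$ with $k\le N$, and replace (7) by the regularized least-squares law

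$$\dot{\hat\theta}=-\Gamma^{-1}(e\varphi+\varepsilon^2\hat\theta),\qquad\dot\Gamma=\varphi\varphi^T+\varepsilon^2I-\Gamma,\qquad\Gamma(0)=\varepsilon^2I.\tag{9}$$

Let $J(p)$ be the derivative of the map $p\mapsto g_p\in L^2[0,1]$. Let $1/\kappa$ be the least singular value of $J(p^*)$.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $p^*\in\mathcal P_B$ and $\delta:=\|y-g\|\le\varepsilon$. Use (6), (9) with $B_j\equiv B$ and arbitrary $\hat\theta(0)$, $p_0$. Put $j_0=\lceil1+2\log(1+|\hat\theta(0)|)\rceil$. Then all variables are bounded, and there is a vector $p^\circ$ with $n$ terms such that:*

1. *$\operatorname{dist}(p_j,p^\circ)\le2^{1-(j-j_0)}\eta_B$ for all $j\ge j_0$;*
2. *$\operatorname{dist}(p^\circ,p^*)\le2\kappa\delta$, and $\kappa\le e^{B^5}$;*
3. *$\|g_{p^\circ}-y\|\le\|g_p-y\|$ for every $p\in\mathcal P_B$.*

*If $\delta=0$, then $p^\circ=p^*$ and (8) holds.*

**Remark 3.** The truncation causes no bias. The number of states is polynomial in $B$, and with $\hat\theta(0)=0$ the transient lasts one epoch.

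The gain $2\kappa$ is optimal within a factor of $2$ as $\delta\to0$. Indeed, moving $p^*$ by $(2-o(1))\kappa\delta$ in the least singular direction changes the signal by at most $2\delta$. The mean of the two signals is then within $\delta$ of both, so no estimator can guarantee an error below $(1-o(1))\kappa\delta$ for both.

The level need not be known in advance.

**Corollary 2.** *Let Assumptions 1 and 2 hold with $y=g$. Run (6), (9) from $B=B_0$ and $\hat\theta=0$. At the end of each epoch $j\ge1$, after computing $p_{j+1}$, test whether*

$$p_j\in\mathcal P_B\quad\text{and}\quad\|g_{p_j}-y\|\le\tfrac12\|g_{p_{j-1}}-y\|.$$

*If the test fails, raise $B$ by one and restart (9) from $\hat\theta=0$, $\Gamma=\varepsilon^2I$ at the new level. Then $B$ is raised only finitely many times, and (8) holds for some $j_0$.*

## 5 Discussion

Theorems 1 and 3 are compatible because the truncated regression is only approximate. Lemma 2 shows that an approximate regression suffices to reach the region where the correction converges. The readout involves root finding, residues and linear algebra, and no search over the parameter space.

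Theorem 1 covers regressions generated from the output by smooth finite-dimensional filters. It does not cover regressions that use output derivatives, as in the differential-algebraic method of Ljung and Glad [19], or that use delays. For nonanalytic schemes it leaves room for relations that are flat at $t_0$. No such exception affects Corollary 1.

Our tracking system differs from that of [1], and we make no claim about parameter convergence for the original algorithm. The powers of $B$ and the constant $B_0$ have not been optimized and are far too large for practical use. Some exponentially small bound on the disturbance is necessary for recovering $n$, since a disturbance of size $e^{-B}$ can erase a term of a signal from $\mathcal P_B$.

## 6 Examples

### 6.1 Example 1

The first example of [1] is $g(t)=2\sigma(2t/3-2.944)$. A single sigmoid satisfies

$$y(t)-y(t_0)=\alpha\int_{t_0}^ty\,ds+\beta\int_{t_0}^ty^2ds.$$

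This relation is not void, so the condition $n\ge2$ in Theorem 1 is necessary. The first pole of $g$ is $z=4.416+3\pi\mathrm i/2$, with residue $3$. It gives $w(z)=2/3-2.944\,\mathrm i$ and $c=3\operatorname{Re}w(z)=2$.

### 6.2 Example 2

Let $g(t)=3\sigma(3t)-\sigma(t)$. Every pole of the second term is cancelled by a pole of the first. The remaining poles are $\mathrm i\pi l/3$ with $l$ odd and not divisible by $3$, and each has residue $1$. Nevertheless, Möbius inversion gives

$$\sum_zf_k(z)\operatorname{Res}_zg=u_k(\mathrm i\pi/3)-u_k(\mathrm i\pi)=3\cdot3^k-1.$$

Prony's method returns the nodes $3,1$ and the weights $3,-1$. Both terms are recovered.

## 7 Conclusion

A sum of two or more sigmoids has no finite adaptive observer form, but it does satisfy a linear regression with countably many parameters. Although this regression has many solutions, every sufficiently accurate one of controlled norm determines the sigmoids. This yields global convergence of all parameter estimates, including the number of terms, without prior bounds. Practical truncation orders and an extension to several inputs remain topics for further work.

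## References

[1] I. Tyukin, C. van Leeuwen, D. Prokhorov. Parameter estimation of sigmoid superpositions: dynamical system approach. *Neural Computation* 15 (2003); arXiv:math/0207075.

[2] R. Marino. Adaptive observers for single output nonlinear systems. *IEEE Trans. Automat. Control* 35 (1990).

[3] I. Tyukin, E. Steur, H. Nijmeijer, C. van Leeuwen. Adaptive observers and parameter estimation for a class of systems nonlinear in the parameters. *Automatica* 49 (2013).

[4] R. Ortega, V. Gromov, E. Nuño, A. Pyrkin, J. G. Romero. Parameter estimation of nonlinearly parameterized regressions without overparameterization nor persistent excitation. arXiv:1910.08016.

[5] M. Fornasier, T. Klock, M. Mondelli, M. Rauchensteiner. Finite sample identification of wide shallow neural networks with biases. arXiv:2211.04589.

[6] H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5 (1992).

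[7] Y. Xia, Z. Xu. Finite samples for shallow neural networks. arXiv:2503.12744.

[8] P. Grohs, M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867.

[9] I. Bioli, I. C. Gonnella, C. Marcati, F. Pichi. Irreducible shallow tanh neural networks are a manifold. arXiv:2611.30553.

[10] D. Fairhurst, I. Tyukin, H. Nijmeijer, C. van Leeuwen. Observers for canonic models of neural oscillators. arXiv:0905.0149.

[11] R. Ortega et al. Immersion of general nonlinear systems into state-affine ones for the design of generalized parameter estimation-based observers. arXiv:2411.10965.

[12] E. C. Levy. Complex-curve fitting. *IRE Trans. Automat. Control* 4 (1959).

[13] C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10 (1994).

[14] V. Vlačić, H. Bölcskei. Affine symmetries and neural network identifiability. arXiv:2006.11727.

[15] L. Ying. Pole recovery from noisy data on imaginary axis. arXiv:2202.02670.

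[16] P. Ioannou, J. Sun. *Robust Adaptive Control.* Prentice Hall, 1996.

[17] M. Fliess. Fonctionnelles causales non linéaires et indéterminées non commutatives. *Bull. Soc. Math. France* 109 (1981).

[18] M. Deneufchâtel, G. H. E. Duchamp, Hoang Ngoc Minh, A. I. Solomon. Independence of hyperlogarithms over function fields via algebraic combinatorics. arXiv:1101.4497.

[19] L. Ljung, T. Glad. On global identifiability for arbitrary model parametrizations. *Automatica* 30 (1994).

[20] B. Ya. Levin. *Distribution of Zeros of Entire Functions.* American Mathematical Society, 1964.

[21] K. Fukumizu. A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks* 9 (1996).

## 8 Appendix

***Theorem 1 proof.*** We show that one special signal obeys no nontrivial identity built from integrals. We then obtain this signal as a limit of rescaled outputs of (2). The proof has five steps.

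*Step 1: residues.* Put

$$Y_*(s)=\sigma(s)+e^{\sqrt2s}-\tfrac32,$$

so that $Y_*(0)=0$. Let $\Psi(s,Y)=\sum_{l\le L}\Psi_l(s)Y^l$ be a complex polynomial with $L\ge1$ and $\Psi_L\ne0$. We claim that $\Psi(s,Y_*(s))$ has a nonzero residue.

Near $s_k=(2k+1)\pi\mathrm i$ we have $Y_*(s_k+u)=S(u)+E_ke^{\sqrt2u}$. Here $E_k=e^{\sqrt2s_k}$, and $S(u)=(1-e^{-u})^{-1}-3/2$ has a simple pole at $0$ with residue $1$. The residue at $s_k$ is therefore $\rho(s_k,E_k)$, where

$$\rho(X,E)=\operatorname{Res}_{u=0}\Psi\big(X+u,\,S(u)+Ee^{\sqrt2u}\big).$$

This is a polynomial in $X$ and $E$. Its coefficient of $E^{L-1}$ is $L\Psi_L(X)$, so $\rho\ne0$.

As $k\to\infty$, we have $|s_k|\to\infty$, and $E_k$ accumulates at every point of the unit circle. If all $\rho(s_k,E_k)$ vanished, the leading coefficient of $\rho$ in $X$ would vanish on the whole circle. This is impossible, and the claim follows.

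*Step 2: iterated integrals.* Let $Y$ range over real formal power series in $s$ with zero constant term. Let $\mathcal A$ be the space of operators $Y\mapsto K[Y]$ built from constants, $s$ and $Y$ by sums, products and $\int_0^s$. We claim that

$$K\in\mathcal A,\quad K[Y_*]=0\quad\Longrightarrow\quad K=0.\tag{10}$$

Take as letters the monomials $\omega=s^kY^l$ with $k\ge0$ and $l\ge1$. For words in these letters define $I_\emptyset=1$ and $I_{\omega v}=\int_0^s\omega I_v$.

The operators $s^kY^lI_v$ with $k,l\ge0$ span $\mathcal A$. Indeed, a product $I_vI_{v'}$ is a sum of such integrals, by the product rule and induction on length. The integral of $s^kY^lI_v$ is again an iterated integral if $l\ge1$. If $l=0$, one integration by parts reduces it to that case.

Now put $Y=Y_*$. Following [18], we show that the $I_v$ are linearly independent over the functions meromorphic in $\mathbb C$. Suppose that $\sum f_vI_v=0$ is a nontrivial relation. Choose it with the least maximal word length $\ell$, and then with the fewest words of that length. Clearly $\ell\ge1$. Normalize $f_{\omega_0v_0}=1$ for one word of length $\ell$. Differentiation gives

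$$\sum_v\Big(f_v'+\sum_\omega\omega f_{\omega v}\Big)I_v=0.$$

This relation has fewer words of length $\ell$, so it is trivial. Hence the coefficients of all words of length $\ell$ are constants, and $f_{v_0}'=-\sum_\omega f_{\omega v_0}\,\omega$. The right side has a nonzero residue by Step 1, whereas a derivative has none. This contradiction proves independence.

Write $K=\sum_v\Psi_v(s,Y)I_v$ with polynomials $\Psi_v$. If $K[Y_*]=0$, then every $\Psi_v(s,Y_*)$ vanishes. By Step 1 every $\Psi_v$ is zero, which proves (10).

*Step 3: expansion of the scheme.* Fix $y_0\ne0$, and consider signals with $y(t_0+\epsilon s)=y_0+\epsilon Y(s)$. The filter satisfies

$$\zeta(t_0+\epsilon s)=\zeta_0+\epsilon\int_0^sF(t_0+\epsilon s',\,y_0+\epsilon Y,\,\zeta)\,ds'.$$

Substitute the Taylor series of $F$ and $H$ and compare powers of $\epsilon$. This gives the formal expansion

$$\vartheta^TH[y](t_0+\epsilon s)=\sum_{d\ge0}\epsilon^dK_{\vartheta,d}[Y](s).\tag{11}$$

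Here $K_{\vartheta,d}\in\mathcal A$ is linear in $\vartheta$. It has weight $d$ if $s$, $Y$ and $\int_0^s$ each have weight one.

An operator of weight $d$ satisfies $K[Y]=O(s^d)$. Hence each coefficient of $s^k$ in (11) is a polynomial in $\epsilon$ and finitely many coefficients of $Y$. Such an operator also satisfies $K[\lambda Y(\cdot/\lambda)](\lambda s)=\lambda^dK[Y](s)$. Hence nonzero operators of different weights are linearly independent.

Let $V_d=\{\vartheta:K_{\vartheta,d'}=0\text{ for all }d'<d\}$. The space of vectors void at $y_0$ is $V=\bigcap_dV_d$. For each $d$, choose a basis of a complement of $V_{d+1}$ in $V_d$. Together these bases form a basis $\vartheta^1,\dots,\vartheta^m$ of a complement of $V$. If $\vartheta^l$ was chosen at stage $d_l$, put $K_l=K_{\vartheta^l,d_l}$. The operators $K_l$ are linearly independent by construction. By (10), so are the series $K_l[Y_*]$.

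*Step 4: a nonzero determinant.* Let $\Pi$ be the affine space of triples $(\alpha,\beta,x)$ with $\sum x_i=y_0$, where $x$ is the state of (2) at time $t_0$. The Taylor coefficients at $t_0$ of the functions $(\vartheta^l)^TH[y]$ are polynomials on $\Pi$. We show that some $m\times m$ minor $\Delta$ of their coefficient matrix is not the zero polynomial. If $m=0$, take $\Delta=1$.

For small $\epsilon>0$ put $\xi=y_0-\epsilon/2$. Take $x_i=0$ for $i>2$, and

$$x_1=\frac\epsilon2,\qquad\alpha_1=\frac1\epsilon,\qquad\beta_1=-\frac1{\epsilon^2},$$

$$x_2=\xi,\qquad\beta_2=\frac{\sqrt2(\xi-\epsilon)}{\epsilon\xi^2},\qquad\alpha_2=\frac{\sqrt2}\xi-\beta_2\xi.$$

Then $x_1(t_0+\epsilon s)=\epsilon\sigma(s)$ and $x_2(t_0+\epsilon s)=\xi+\epsilon v(s)$, where

$$v'=\sqrt2+\sqrt2\,v+\epsilon^2\beta_2v^2,\qquad v(0)=0.$$

Since $\epsilon^2\beta_2\to0$, the series $Y=\sigma-1/2+v$ tends coefficientwise to $Y_*$. By (11),

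$$\epsilon^{-d_l}(\vartheta^l)^TH[y](t_0+\epsilon s)\longrightarrow K_l[Y_*](s)$$

coefficientwise. The limits are linearly independent, so some minor $\Delta$ is nonzero for small $\epsilon$. At any point of $\Pi$ where $\Delta\ne0$, every relation belongs to $V$.

*Step 5: returning to $U$.* In the first case of the theorem, the triples $(\alpha,\beta,x(t_0))$ arising from $U$ fill an open set. Choose $y_0\ne0$ among the attained values of $y(t_0)$. The resulting nonempty open subset of $\Pi$ contains a point with $\Delta\ne0$.

In the second case, solving (2) gives

$$\beta_i=\alpha_i\,\frac{E_i/x_i(0)-1/x_i}{1-E_i},\qquad E_i=e^{-\alpha_it_0},\quad x_i=x_i(t_0).$$

So the pairs $(\alpha,x)$ arising from $U$ fill an open set. Choose an attained value $y_0\ne0$ again, and suppose that $\Delta$ vanishes at all the corresponding points.

For fixed $x$, this is a rational identity in $\alpha_1,\dots,\alpha_n,E_1,\dots,E_n$. These $2n$ functions of $\alpha$ are algebraically independent, so the $E_i$ may be treated as free variables. Since $x_i\ne x_i(0)$ and $\alpha_i\neq0$, each $\beta_i$ is a nonconstant fractional linear function of $E_i$. Thus $\Delta(\alpha,\beta,x)=0$ for all $\alpha,\beta$ and for an open set of $x$ in the hyperplane $\sum x_i=y_0$. This contradicts Step 4. ∎

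***Corollary 1 proof.*** Adjoin $\vartheta$ and the constant $1$ to the state, so that (3) becomes $\dot z=A(t,y)z$, $y=\mathbf C(t)z$. Take $t_0=1/2$ and the scheme

$$\dot X=A(t,y)X,\qquad X(t_0)=I,\qquad H=(y,\ \mathbf C(t)X).$$

Every reproduced output has the relation $(1,-z(t_0))$. For a smooth signal $u$, the derivative of $u-\mathbf CXz(t_0)$ at $t_0$ equals $\dot u(t_0)$ minus a quantity that depends on $u$ only through $u(t_0)$. So this relation is not void, contrary to Theorem 1. ∎

***Lemma 1 proof.*** Expand

$$Q(z)=\prod_{i=1}^n\frac{1+e^{a_iz+b_i}}{1+e^{b_i}}=\sum_{S\subseteq\{1,\dots,n\}}\nu_Se^{a_Sz}.$$

Here $\nu_S>0$, $\sum\nu_S=1$ and $a_S=\sum_{i\in S}a_i\le B^2$. The product $\sigma(a_iz+b_i)Q$ is the part of this sum with $i\in S$. Therefore

$$P:=g_pQ=\sum_S\nu_S\Big(c_0+\sum_{i\in S}c_i\Big)e^{a_Sz}.$$

In the basis $z^k/\sqrt{k!}$, the coefficient vector of $e^{az}$ has norm $e^{a^2/2}$. Since $Q(0)=1$, the coefficients of $P$ and $Q$ define a vector $\theta(p)$ of norm at most $(2B^2+1)e^{B^4/2}\le e^{B^4}$. ∎

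We keep the notation $P,Q$ below. Note that $Q$ and all its partial sums are bounded by $e^{B^2|z|}$.

We shall use two tools from complex analysis. The first is Cartan's estimate [20, Chapter I, Theorem 11]. Let $\Lambda$ be holomorphic in $|z|\le2eR$, with $\Lambda(0)=1$ and $|\Lambda|\le M$, and let $0<\lambda\le3e/2$. Then

$$\log|\Lambda(z)|\ge-\Big(2+\log\frac{3e}{2\lambda}\Big)\log M\tag{12}$$

in $|z|\le R$, outside discs whose radii sum to at most $4\lambda R$. The second is a standard type of extrapolation bound.

**Lemma 3.** *For an entire function $W$, $r\ge3$ and an integer $m\ge1$,*

$$\max_{|z|\le r}|W|\le(10r)^m\|W\|+4\cdot10^{-m}\max_{|z|=100r}|W|.$$

***Lemma 3 proof.*** Let $M$ be the last maximum, and let $W_m$ be the Taylor polynomial of degree less than $m$. Cauchy's estimates give $|W-W_m|\le2M\,100^{-m}$ on $|z|\le r$, and $|W-W_m|\le2M(100r)^{-m}$ on $[0,1]$.

By Laplace's integral, the Legendre polynomials satisfy $|L_k(\zeta)|\le(2|\zeta|+1)^k$. Expand $W_m$ in the orthonormal system $\sqrt{2k+1}\,L_k(2z-1)$. For $|z|\le r$ this gives

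$$|W_m(z)|\le m(4r+3)^m\|W_m\|\le(10r)^m\|W_m\|.$$

The three estimates together prove the lemma. ∎

***Lemma 2 proof.*** We first compute the exact moments, then compare them with $\hat m_k$, and finally check Prony's method.

*Exact moments.* All poles $z_{i,l}$ with $l>0$ lie in $\Omega$, and $f_k$ vanishes at the other poles. Since $\sum_{l\mid q}\mu(l)=0$ for $q>1$,

$$\sum_{l'\text{ odd}}f_k(z_{i,l'})=\sum_{l,l'\ge1\text{ odd}}\mu(l)\,u_k(z_{i,ll'})=u_k(z_{i,1})=a_iw_i^k.$$

All these sums are finite. Consequently,

$$m_k:=\sum_zf_k(z)\operatorname{Res}_zg_p=\sum_{i=1}^nc_iw_i^k.\tag{13}$$

The support of $f_k$ lies in $\{|\operatorname{Re}z|\le B^2+1,\ 2/B\le\operatorname{Im}z\le4B\}$, and hence in $|z|\le2B^2$. There the sum defining $f_k$ has at most $2B^2$ nonzero terms, and $|w|\le B^4$ in each of them. So $f_k$ and its Lipschitz constant are bounded by $B^{8B+C}\le e^{B^2}$.

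*Computed moments.* Put $W=P_\theta Q-PQ_\theta$ and $\Lambda=QQ_\theta$. Then $P_\theta/Q_\theta-g_p=W/\Lambda$ and $\Lambda(0)=1$. By (4), (5) and Lemma 1,

$$|W|,\ |\Lambda|\le e^{2B^5}\ \text{ on }|z|\le100r,\qquad\|W\|\le e^{B^2-B^{14}}.$$

Lemma 3 with $m=B^{13}$ gives

$$|W|\le e^{-B^{13}}\quad\text{on }|z|\le r.\tag{14}$$

By Jensen's formula, $\Lambda$ has at most $CB^5$ zeros in $|z|\le r$. In each coordinate, the grid offsets that come within $h/B^6$ of $Z$ therefore have measure at most $Ch/B<h$. So a grid as in step 1 of the readout exists.

For the analysis only, shift the chosen grid by less than $h/(2B^6)$ in each coordinate. By the same count, we can arrange that its lines stay at distance at least $\varrho=h/B^{13}$ from all zeros of $\Lambda$ in $|z|\le r$. No point of $Z$ changes its square. We keep the original centers as labels of the squares.

Consider a square with $f_k\ne0$ at its label, and a point $z$ on its shifted boundary. Apply (12) with $R=r$ and $\lambda=\varrho/(16r)$. The exceptional discs have total diameter at most $\varrho/2$, so some circle about $z$ of radius less than $\varrho$ misses them. On this circle $|\Lambda|\ge e^{-3B^{12}}$. Since $\Lambda$ has no zeros inside the circle, the same bound holds at $z$.

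By (14), it follows that $|P_\theta/Q_\theta-g_p|\le e^{3B^{12}-B^{13}}$ on the shifted boundary. The sums of the residues of the two functions in that square differ by at most this amount. There are at most $Cr^2/h^2$ such squares. Hence replacing the residues of $P_\theta/Q_\theta$ by those of $g_p$, square by square, changes $\hat m_k$ by at most $h$.

Each pole of $g_p$ is within $h$ of the label of its shifted square. The residues of $g_p$ in $|z|\le r$ have total modulus at most $B^C$. Comparison with (13) yields

$$|\hat m_k-m_k|\le h+B^Ce^{B^2}h\le\delta_1:=e^{-B^7/2}.$$

*Prony's method.* We have $|m_k|\le B^2(2B)^{2B}$. So each determinant of order at most $B$ with entries among the $m_k$ has modulus at most $e^{B^3}$. It changes by at most $e^{B^3}\delta_1$ when the $m_k$ are replaced by the $\hat m_k$.

By (13), the Hankel determinants of order greater than $n$ vanish. The one of order $n$ has modulus

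$$\prod_i|c_i|\prod_{i<k}|w_i-w_k|^2\ge e^{-Bn^2}\ge e^{-B^3}.$$

Thus $\hat n=n$.

With exact moments, step 3 produces the polynomial $\prod_i(w-w_i)$. By Cramer's rule, the computed coefficients have errors at most $e^{CB^3}\delta_1$. On a circle of radius $s\le e^{-B}/2$ about $w_i$, the exact polynomial has modulus at least $se^{-2B^2}$. Rouché's theorem then places exactly one computed root within $e^{CB^3}\delta_1$ of each $w_i$, after enlarging $C$.

The Vandermonde determinant of the $w_i$ has modulus at least $e^{-B^3}$. Cramer's rule therefore gives an error bound of the same form for the $\hat c_i$. Finally, $|P_\theta(0)-g_p(0)|=|W(0)|$, so (14) gives such a bound for $\hat c_0$. The total error is at most $e^{CB^3}\delta_1\le\eta_B/4$. ∎

The injectivity of $J(p)$ is known [21, 8]. We need a quantitative form.

**Lemma 4.** *If $p\in\mathcal P_B$, then $\|J(p)v\|\ge e^{-B^5}|v|$ for all $v$.*

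***Lemma 4 proof.*** Let $|v|=1$, and write $G=J(p)v=v_0+\sum_iG_i$. Here $G_i$ is the derivative of the $i$-th term in the direction $v_i\in\mathbb R^3$. Since $\sigma'=\sigma(1-\sigma)$, the function $GQ^2$ is entire. By the proof of Lemma 1, it is bounded by $e^{CB^4}$ on $|z|\le100r$, where $r=3B^2$. Put $M=\max_{|z|\le r}|GQ^2|$.

Order the terms so that $a_1\ge a_2\ge\dots$, and put $\varrho=e^{-2B}$. The poles of one term are at least $2\pi/B$ apart. The first poles $z_{i,1}$ of different terms are at least $e^{-B}B^{-C}$ apart, because $w$ is $B^C$-Lipschitz on $\Omega$. For $k\ge i$, every pole $z_{k,l}$ with $l\neq1$ is at least $2\pi/B$ away from $z_{i,1}$.

So among the terms $k\ge i$, the only singularity in the disc $|z-z_{i,1}|\le3\varrho$ is the first pole of term $i$. Each term $k<i$ has at most one pole in this disc. We can therefore choose a circle about $z_{i,1}$, with radius in $[\varrho,2\varrho]$, that stays at distance at least $\varrho/(2B)$ from all poles of all terms.

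We have $|1+e^\zeta|\ge C^{-1}\min\{1,\operatorname{dist}(\zeta,\mathrm i\pi(2\mathbb Z+1))\}$. On the chosen circle this gives $|Q|\ge e^{-CB^2}$ and $|G_k|\le e^{CB}|v_k|$.

Inside the circle, the only principal part of $G-\sum_{k<i}G_k$ is

$$\frac{\partial_v\rho_i}{z-z_{i,1}}+\frac{\rho_i\,\partial_vz_{i,1}}{(z-z_{i,1})^2},\qquad\rho_i=\frac{c_i}{a_i}.$$

Cauchy's formula bounds both numerators by the maximum of that function on the circle. We also have $|\rho_i|\ge e^{-B}/B$, $w_i=w(z_{i,1})$ and $c_i=\rho_i\operatorname{Re}w_i$. It follows that

$$|v_i|\le e^{CB^2}M+e^{CB}\sum_{1\le k<i}|v_k|.$$

Since $n\le B$, induction gives $\sum_{i\ge1}|v_i|\le e^{CB^2}M$. Evaluation at $z=0$ bounds $|v_0|$ in the same way. Hence $M\ge e^{-CB^2}$.

Apply Lemma 3 to $GQ^2$ with $m=C'B^4$, where the absolute integer $C'$ makes the last term at most $M/2$. This gives

$$\|G\|\ge e^{-2B^2}(10r)^{-m}M/2\ge e^{-B^5}.\qquad∎$$

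**Lemma 5.** *Let $p^*\in\mathcal P_B$ and $\delta=\|y-g_{p^*}\|\le e^{-B^{15}}$. Suppose that $B_j\ge B$ and $\operatorname{dist}(\tilde p_j,p^*)\le\eta_{B_j}/4$ for all $j\ge j_0\geq1$. Suppose also that either $\delta=0$ or $B_j\equiv B$. Then statements 1–3 of Theorem 3 hold.*

*If $\delta=0$, the errors $d_j=\operatorname{dist}(p_j,p^*)$ satisfy (8) and $d_{j+1}\le e^{CB^5}d_j^2$ for $j\ge j_0$.*

***Lemma 5 proof.*** Let $\mathcal B$ be the ball $|p-p^*|\le2\eta_B$. The terms of $p^*$ are separated by $e^{-B}$, so $\operatorname{dist}$ agrees with Euclidean distance on $\mathcal B$. The first and second derivatives of $p\mapsto g_p$ are bounded there by $B^C$. Lemma 4 therefore gives $\kappa\le e^{B^5}$ and, on $\mathcal B$,

$$\|J(p)v\|\ge\tfrac12e^{-B^5}|v|,\qquad\|g_p-g_{p^*}\|\ge\tfrac12e^{-B^5}|p-p^*|.\tag{15}$$

Write $J^\dagger=(J^*J)^{-1}J^*$, so that $\mathcal N(p)=p-J^\dagger(p)(g_p-y)$. Since $J^\dagger J=I$, we have $D\mathcal N(p)v=-(\partial_vJ^\dagger)(g_p-y)$. In operator norm this gives

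$$|D\mathcal N(p)|\le e^{CB^5}\big(|p-p^*|+\delta\big)\le\tfrac12\quad\text{on }\mathcal B.\tag{16}$$

Also $|\mathcal N(p^*)-p^*|\le\kappa\delta$. So $\mathcal N$ is a contraction of $\mathcal B$ into itself. Its fixed point $p^\circ$ satisfies $|p^\circ-p^*|\le2\kappa\delta\le\eta_B/4$, which proves statement 2.

By (15), $\|g_p-y\|>\delta$ on the boundary of $\mathcal B$. The minimum of this function over $\mathcal B$ is therefore attained at an interior stationary point. Such a point is fixed by $\mathcal N$, so it is $p^\circ$.

Now let $p\in\mathcal P_B$ satisfy $\|g_p-y\|\le\delta$. Then

$$\|P_{\theta(p^*)}-g_pQ_{\theta(p^*)}\|\le2e^{B^2}\delta\le e^{-B^{14}}.$$

So $\theta(p^*)$ satisfies (5) for both $p$ and $p^*$. By Lemma 2, $\operatorname{dist}(p,p^*)\le\eta_B/2$, and $p\in\mathcal B$ after reordering. Every other $p\in\mathcal P_B$ fits $y$ worse than $p^*$ does. This proves statement 3.

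For $j\ge j_0$, rule (6) keeps $p_j$ within $\eta_{B_j}$ of $\tilde p_j$. Hence $p_j\in\mathcal B$ after reordering. We also have $\operatorname{dist}(\tilde p_j,p^\circ)\le\eta_{B_j}/2$, so $\operatorname{dist}(p_j,p^\circ)\le2\eta_B$. If (6) rejects $\mathcal N(p_j)$, then

$$\operatorname{dist}(\mathcal N(p_j),p^\circ)>\eta_{B_{j+1}}/2\ge\operatorname{dist}(\tilde p_{j+1},p^\circ).$$

In both cases of (6), therefore,

$$\operatorname{dist}(p_{j+1},p^\circ)\le\operatorname{dist}(\mathcal N(p_j),p^\circ).$$

Statement 1 follows from (16). If $\delta=0$, then (16) gives $d_{j+1}\le e^{CB^5}d_j^2$. Since $e^{CB^5}d_{j_0}\le1/2$, iteration yields (8). ∎

***Theorem 2 proof.*** The regressor is a periodic, piecewise continuous $\ell^2$-valued function of $t$, with $|\varphi|\le\bar\varphi$ for some constant $\bar\varphi$. So the linear equation (7) has a unique global solution.

Let $\theta^*=\theta(p^*)$. By Lemma 1, $e=(\hat\theta-\theta^*)^T\varphi$, and hence

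$$\frac d{dt}|\hat\theta-\theta^*|^2=-2\gamma e^2.\tag{17}$$

Thus $\hat\theta$ is bounded, and the numbers $\epsilon_j=\big(\int_j^{j+1}e^2dt\big)^{1/2}$ are square summable. During epoch $j$ we have $|\hat\theta(t)-\hat\theta(j)|\le\gamma\bar\varphi\epsilon_j$. So the steps $s_j=|\hat\theta(j+1)-\hat\theta(j)|$ are square summable too.

By periodicity, $D(t)=\hat\theta(t+1)-\hat\theta(t)$ solves $\dot D=-\gamma\varphi\varphi^TD$. Hence $s_j$ is nonincreasing, and therefore $s_j=O(j^{-1/2})$. By (17),

$$2\gamma\epsilon_j^2=|\hat\theta(j)-\theta^*|^2-|\hat\theta(j+1)-\theta^*|^2\le2|\hat\theta(0)-\theta^*|\,s_j.$$

It follows that $\epsilon_j=O(j^{-1/4})$.

Put $E_j=P_{\hat\theta(j)}-gQ_{\hat\theta(j)}$. For $\tau\in[0,1)$ we have $|e(j+\tau)-E_j(\tau)|\le\gamma\bar\varphi^2\epsilon_j$, so $\|E_j\|=O(j^{-1/4})$. By (4) and Cauchy's estimates, the $E_j$ are bounded in $C^1[0,1]$. They therefore tend to zero uniformly, and $e(t)\to0$.

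The levels satisfy $B_j\to\infty$ and $B_j^{14}=o(\log j)$. So from some $j_0$ on, $p^*\in\mathcal P_{B_j}$ and $\hat\theta(j)$ satisfies (5) at level $B_j$. Lemma 2, together with Lemma 5 for $B=B_{j_0}$, gives (8).

The estimates $p_j$ converge and $0<\hat x_i<1$, so the remaining variables are bounded. The claim about $\hat y-y$ follows because $p\mapsto g_p\in C[0,1]$ is locally Lipschitz. ∎

***Theorem 3 proof.*** The matrix $\Gamma$ is bounded and satisfies $\Gamma\ge\varepsilon^2I$. By (9),

$$\frac d{dt}(\Gamma\hat\theta)=\varphi y-\Gamma\hat\theta.$$

Integrating this identity shows that $\hat\theta(t)$ solves the normal equations for the minimum of

$$V_t(\theta)=e^{-t}\varepsilon^2|\theta-\hat\theta(0)|^2+\int_0^te^{-(t-s)}\big[(\theta^T\varphi-y)^2+\varepsilon^2|\theta|^2\big]ds.$$

Put $R(\theta)^2=\|P_\theta-yQ_\theta\|^2+\varepsilon^2|\theta|^2$. For $t\ge1$, periodicity gives

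$$e^{-1}R(\theta)^2\le V_t(\theta)\le e^{-t}\varepsilon^2|\theta-\hat\theta(0)|^2+2R(\theta)^2.\tag{18}$$

Let $\theta^N$ be the truncation of $\theta(p^*)$. On $[0,1]$, truncation changes $P$ and $Q$ by at most

$$e^{B^4}\Big(\sum_{k>N}1/k!\Big)^{1/2}\le e^{B^4}\varepsilon.$$

Since $|g|\le2B^2$ and $\delta\le\varepsilon$, this and (4) give $R(\theta^N)\le e^{2B^4}\varepsilon$.

For $t\ge j_0$ we have $e^{-t}|\hat\theta(0)|^2\le1$. The inequality $V_t(\hat\theta(t))\le V_t(\theta^N)$ and (18) then give $R(\hat\theta(t))\le e^{3B^4}\varepsilon$. Using (4) once more, we obtain

$$|\hat\theta(t)|\le e^{3B^4},\qquad\|P_{\hat\theta(t)}-gQ_{\hat\theta(t)}\|\le Ce^{3B^4}\varepsilon\le e^{-B^{14}}.$$

Thus (5) holds for all $t\ge j_0$, and Lemmas 2 and 5 give statements 1–3 and (8). Boundedness follows as in Theorem 2. ∎

***Corollary 2 proof.*** Suppose that $B$ is raised infinitely often. Eventually $p^*$ is an interior point of $\mathcal P_B$ among the vectors with $n$ terms. Every readout is taken at least one epoch after a restart from $\hat\theta=0$. By the proof of Theorem 3, it is then within $\eta_B/4$ of $p^*$.

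Lemma 5 now shows that $p_j\to p^*$ quadratically. By (15), $\|g_{p_j}-y\|$ is comparable to $\operatorname{dist}(p_j,p^*)$. The test is therefore passed for all large $j$, a contradiction.

So $B$ is eventually constant. From then on, $p_j\in\mathcal P_B$ and $\|g_{p_j}-g\|\to0$. Compactness of $\mathcal P_B$ and uniqueness of the irreducible representation imply $p^*\in\mathcal P_B$. Theorem 3, applied from the last restart, gives (8). ∎
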